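# Adaptive Shadow Functions: A Correction and a Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subject of this paper is the algorithm of Henderson, Meyn and Tadić that tunes a control variate during the simulation of a Markov chain.

Their main theorem, as stated in the version of September 2002, is false. A six-state example satisfies all of its assumptions, yet the parameter diverges and the estimator is inconsistent. A two-state example refutes the asserted global Lipschitz bound.

All of the conclusions hold once one smoothness bound is strengthened by a factor $(1+|r|)^{-1}$, where $r$ is the parameter. No smaller power suffices. Without this change, convergence still holds almost surely on the event that the parameter stays bounded. The companion theorem on linear parameterizations holds exactly as stated.

The proof is short. Stability and convergence both follow from a single descent inequality, and no ODE approximation is needed.

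## 1 Introduction

We study the estimation of a steady-state mean $\pi(f)$ by simulation, when a family of zero-mean functions $g(\,\cdot\,;r)$ is available to subtract from $f$. Henderson, Meyn and Tadić [5] call these *shadow functions*. They tune $r$ by a stochastic gradient algorithm that runs alongside the simulation. (A finite-horizon counterpart is treated in [6].)

Their Theorem 3.1 makes three assertions under four assumptions A1–A4: the objective has a globally Lipschitz gradient; the algorithm is stable and convergent; and the estimator obeys a central limit theorem when the stationary point is unique. Their Theorem 3.2 covers linear parameterizations. Throughout we refer to the version of [5] dated September 13, 2002.

The proof is only outlined in [5]. The noise is split into martingale, summable and telescoping parts. Stability is to follow from the rescaling method of Borkar and Meyn [4], and convergence from the theory in [2]. Details are deferred to a manuscript [13] that we have not seen.

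The rescaling method has since been extended to Markovian noise [3, 8]. These results do not apply directly here. They require gain sequences more regular than A1 and a globally Lipschitz update, driven by a chain that does not depend on the parameter. The present update involves all past values of the parameter.

In fact Theorem 3.1 of [5] cannot be proved as stated. The update is a product of $\nabla_r g$ and $f-g$. The first factor is Lipschitz and the second grows linearly, so the product need not be Lipschitz. We show that each of the three assertions can fail under A1–A4. We then prove all three with one added condition, A5, which holds whenever $g$ is affine in $r$. The proof rests on two observations.

* The objective is the square of a seminorm. Hence A4 forces it to grow quadratically, and it serves as its own Lyapunov function.
* Over a window of fixed total gain, the objective decreases up to a summable relative error.

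Summing over windows gives boundedness and convergence together. There are no rescaled trajectories, limit sets or enlarged state spaces, and no regularity of the gains is needed beyond A1.

Several ingredients are borrowed. Time windows are classical, and are used for gradient search by Tadić [12]. The closest precedent for Lemma 3.3 is the descent inequality of Qiu, Ma and Milzarek [11], which is for martingale-difference noise. The proof of Lemma 3.2 is McLeish's mixingale argument [9]. The central limit theorem uses the standard decomposition based on Poisson's equation [1, 2, 7]. Our contribution is to obtain stability from the same inequality as convergence, with Markovian noise and memory, and to give the correction and the examples.

Section 2 describes the algorithm and states the results. The proofs are in Section 3, the examples are in Section 4, and Section 5 lists some open questions.

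## 2 Shadow functions & the simulation algorithm

### 2.1 The algorithm

Let $\boldsymbol Y=(Y_n:n\ge0)$ be a Markov chain with kernel $P$ on a countably generated state space $\mathsf X$. It starts from an arbitrary fixed state, and $(\mathcal F_n)$ is its filtration. Given $V\colon\mathsf X\to[1,\infty)$, the chain is *$V$-uniformly ergodic* if it has an invariant law $\pi$ with $\pi(V)<\infty$ and, for some $\delta>0$ and $C<\infty$,

$$|P^n\psi-\pi(\psi)|\le Ce^{-\delta n}V\qquad\text{whenever }|\psi|\le V,\ n\ge0 .$$

We write $\mathsf E_\pi$ for expectation under the two-sided stationary chain, and $|\cdot|$ for the Euclidean norm.

The goal is to estimate $\bar f=\pi(f)$. Let $g\colon\mathsf X\times\mathbb R^p\to\mathbb R$ be measurable and $C^1$ in $r$, with $\pi(g(\,\cdot\,;r))=0$ for every $r$. Put

$$F_r=f-g(\,\cdot\,;r),\qquad G_r=\nabla_rg(\,\cdot\,;r).$$

The discounted time-average variance constant is

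$$s_\lambda(r)=\sum_{k\in\mathbb Z}\lambda^{|k|}\,\mathrm{Cov}_\pi\big(F_r(Y_0),F_r(Y_k)\big),\qquad 0\le\lambda\le1,$$

with $0^0=1$. Its set of stationary points is denoted $E^*_\lambda$.

> **The Adaptive Algorithm of [5]**
> Fix $\lambda\in[0,1)$, positive gains $\{\gamma_n\}$ and $r_0\in\mathbb R^p$. Set $u_0=0$, $v_0=0$, and for $n\ge1$,
> $$a_n=G_{r_{n-1}}(Y_n),\qquad b_n=F_{r_{n-1}}(Y_n),$$
> $$u_n=\lambda u_{n-1}+b_n,\qquad v_n=\lambda v_{n-1}+a_n,$$
> $$r_n=r_{n-1}+\gamma_n(a_nu_n+b_nv_n-a_nb_n).$$
> The estimate of $\bar f$ is $\bar f_n=n^{-1}\sum_{i=1}^nb_i$.

Eliminating $u_n$ and $v_n$ gives

$$r_n-r_{n-1}=\gamma_n\sum_{\max(i,j)=n}\lambda^{|i-j|}a_ib_j ,\tag{1}$$

where $i,j\ge1$ in all sums of this form.

### 2.2 Assumptions and main results

Set $\phi=V^{1/4}$. The assumptions of [5] are the following.

**A1** $\ \gamma_n\to0$, $\ \sum\gamma_n=\infty$, and $\sum\gamma_n^2<\infty$.

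**A2** The chain is $V$-uniformly ergodic, and $f/\phi$ is bounded.

**A3** For some $L\ge1$ and all $r,\theta\in\mathbb R^p$,
$$|g(\,\cdot\,;r)|\le L\phi\,(1+|r|),\qquad |G_r|\le L\phi,\qquad |G_r-G_\theta|\le L\phi\,|r-\theta| .$$

**A4** The limit $S_\lambda(r)=\lim_{t\to\infty}t^{-1}\nabla s_\lambda(tr)$ exists for every $r$, and the origin is a globally asymptotically stable equilibrium of $\frac{d}{dt}\varrho=-S_\lambda(\varrho)$.

For $0\le\alpha\le1$, consider also the bound

$$|G_r-G_\theta|\le K\phi\,\frac{|r-\theta|}{(1+|\theta|)^{\alpha}}\qquad\text{for all }r,\theta .\tag{2}$$

The case $\alpha=0$ is the last part of A3. The correction is to take $\alpha=1$.

**A5** The bound (2) holds with $\alpha=1$, for some $K<\infty$.

This is trivially true when $g$ is affine in $r$, as in the numerical experiment of [5, Section 3.5]. More generally, (2) holds if $|G_r|\le L\phi$ and the Hessian of $g$ in $r$ is bounded by a multiple of $\phi\,(1+|r|)^{-\alpha}$. To see this, use the mean value theorem when $|r-\theta|\le(1+|\theta|)/2$, and the bound on $G$ otherwise.

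**Theorem 2.1** *Let $\lambda\in[0,1)$ and assume A1–A3.*

(i) *The function $s_\lambda$ is $C^1$ and $\nabla s_\lambda$ is locally Lipschitz. Under A5 it is globally Lipschitz.*

(ii) *Almost surely on the event $\{\sup_n|r_n|<\infty\}$ we have $d(r_n,E^*_\lambda)\to0$. Under A4 and A5 this event has probability one.*

(iii) *Suppose that $E^*_\lambda=\{r^*_\lambda\}$ and that $\sup_n|r_n|<\infty$ a.s., as is the case under A4 and A5. Then $r_n\to r_\lambda^*$ and $\bar f_n\to\bar f$ a.s., and*
$$n^{1/2}(\bar f_n-\bar f)\Rightarrow N\big(0,s_1(r^*_\lambda)\big).$$

Thus A1–A5 give every conclusion of [5, Theorem 3.1]. The next result is [5, Theorem 3.2], with no added assumption.

**Theorem 2.2** *Assume A1 and A2. Let $g(x;r)=r^TG(x)$, where $|G|/\phi$ is bounded and $\pi(G)=0$. Put $\Gamma_\lambda=\sum_{k\in\mathbb Z}\lambda^{|k|}\mathsf E_\pi[G(Y_0)G(Y_k)^T]$, and suppose that $\Gamma_1$ is positive definite.*

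(i) *For each $\lambda\in[0,1]$ the function $s_\lambda$ is finite and has a unique minimizer $r^*_\lambda$. For a constant $C$ independent of $\lambda$,*
$$|r_1^*-r^*_\lambda|\le C(1-\lambda),\qquad 0\le s_1(r^*_\lambda)-s_1(r^*_1)\le C(1-\lambda)^2 .$$

(ii) *For each $\lambda\in[0,1)$ and every initial condition, $r_n\to r^*_\lambda$ a.s. and $n^{1/2}(\bar f_n-\bar f)\Rightarrow N(0,s_1(r^*_\lambda))$.*

Finally, A5 can neither be dropped nor replaced by (2) with a smaller exponent.

**Proposition 2.3** *For each $\alpha\in[0,1)$ there are two examples with $p=1$ and $\mathsf X$ finite, satisfying A1–A4 and (2), with the following properties.*

(i) *In the first, $\nabla s_\lambda$ is not globally Lipschitz.*

(ii) *In the second, $\lambda=0$ and $\gamma_n=1/n$. The gradient $\nabla s_\lambda$ is globally Lipschitz, the limit in A4 is locally uniform, and $E^*_\lambda=\{0\}$. Nevertheless, for a suitable initial condition, $r_n\to\infty$ a.s. and $\bar f_n$ does not converge to $\bar f$ in probability.*

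## 3 Analysis of the algorithm

In Sections 3.1–3.5 we assume A1–A3, fix $\lambda\in[0,1)$, and write $s=s_\lambda$ and $\phi_n=\phi(Y_n)$. We enlarge $L$ so that $|F_r|\le L\phi\,(1+|r|)$. The letter $C$ denotes a deterministic constant that may change from line to line but does not depend on any time index. The $L^2$ norm of a random variable is $\|\cdot\|_2$.

The measure $|P^n(x,\cdot)-\pi|$ has mass at most $2$, and it integrates $V$ to at most $Ce^{-\delta n}V(x)$. Hölder's inequality therefore gives, with $\rho=e^{-\delta/4}$,

$$|P^n\psi-\pi(\psi)|\le C\rho^n\phi^j\qquad\text{whenever }|\psi|\le\phi^j,\quad j\in\{1,2,4\}.\tag{3}$$

In particular $P^n\phi^j\le C\phi^j$ and $\sup_n\mathsf E[\phi_n^4]<\infty$. It follows that $\|\phi_m\phi_n\|_2\le C$ for all $m,n$.

### 3.1 The discounted variance

For functions $G,F$ bounded by multiples of $\phi$, with $G$ possibly vector-valued, define

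$$\langle G,F\rangle=\sum_{k\in\mathbb Z}\lambda^{|k|}\mathsf E_\pi[G(Y_0)F(Y_k)],\qquad Q_n(G,F)=\sum_{\max(i,j)=n}\lambda^{|i-j|}G(Y_i)F(Y_j).$$

Put $B=\langle\phi,\phi\rangle<\infty$. On scalar functions the form $\langle\cdot,\cdot\rangle$ is symmetric. It is also positive semidefinite, because expanding the square gives

$$\langle F,F\rangle=(1-\lambda^2)\,\mathsf E_\pi\Big[\Big(\sum_{k\ge0}\lambda^kF(Y_k)\Big)^2\Big].\tag{4}$$

We have $s(r)=\langle F_r-\bar f,F_r-\bar f\rangle\ge0$. Dominated convergence shows that $\pi(G_r)=0$, and that $s$ is $C^1$ with

$$\nabla s=-2H,\qquad H(r):=\langle G_r,F_r-\bar f\rangle=\langle G_r,F_r\rangle .$$

Call $\theta\in\mathbb R^p$ *$M$-regular* if, for all $x,y,r,r'$,

$$|G_r(x)F_{r'}(y)-G_\theta(x)F_\theta(y)|\le M\phi(x)\phi(y)\max(|r-\theta|,|r'-\theta|).\tag{5}$$

At such a point,

$$|H(r)-H(\theta)|\le MB\,|r-\theta|\qquad\text{for all }r.\tag{6}$$

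The left side of (5) is at most $|G_r(x)|\,|F_{r'}(y)-F_\theta(y)|+|G_r(x)-G_\theta(x)|\,|F_\theta(y)|$. Consequently:

* under A3, each $\theta$ is $M$-regular with $M=L^2(2+|\theta|)$;
* under A5, every $\theta$ is $M$-regular with the same constant $M=L^2+KL$.

Together with (6), this proves Theorem 2.1 (i). It is the only place where A5 is needed. Assumption A4 enters only through the next lemma.

**Lemma 3.1** *Under A4, $|r|^2\le C(1+s(r))$ for all $r$.*

*Proof.* The function $\sqrt s$ is a seminorm of $F_r-\bar f$, so it is Lipschitz with constant $L\sqrt B$. The Cauchy–Schwarz inequality gives $|H|\le L\sqrt{Bs}$.

If the lemma fails, there are $t_j\to\infty$ and unit vectors $e_j\to e$ with $\sqrt{s(t_je_j)}/t_j\to0$. By the Lipschitz property $\sqrt{s(t_je)}/t_j\to0$, and hence $S_\lambda(e)=-2\lim_j H(t_je)/t_j=0$. So $e$ is a non-zero equilibrium, contrary to A4. ∎

### 3.2 A maximal inequality

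**Lemma 3.2** *Let $0\le N<N'$. Let $G,F$ be functions on $\mathsf X$ with $|G|,|F|\le\phi$, which may also depend measurably on $Y_0,\dots,Y_N$. Then*

$$\Big\|\max_{N<m\le N'}\Big|\sum_{n=N+1}^m\gamma_n\big(Q_n(G,F)-\langle G,F\rangle\big)\Big|\Big\|_2\le C\sigma,\qquad \sigma^2:=\sum_{n=N+1}^{N'}\gamma_n^2 .$$

*Proof.* Put $X_n=Q_n(G,F)-\langle G,F\rangle$ and $\nu=\max(\rho,\lambda)$. We first show that

$$\big\|\mathsf E[X_n\mid\mathcal F_{n-d}]\big\|_2\le C(d+1)\nu^d,\qquad 0\le d\le n-N.\tag{7}$$

Group the terms of $Q_n(G,F)$ and $\langle G,F\rangle$ by their lag $k\ge0$. If $k<d$, the Markov property gives

$$\mathsf E[G(Y_n)F(Y_{n-k})\mid\mathcal F_{n-d}]=P^{d-k}(F\cdot P^kG)(Y_{n-d}).$$

Since $|F\cdot P^kG|\le C\phi^2$, the bound (3) shows that this differs from the stationary mean $\pi(F\cdot P^kG)$ by at most $C\rho^{d-k}\phi_{n-d}^2$. The same holds with $F$ and $G$ exchanged. After weighting by $\lambda^k$, each lag $k<d$ thus contributes at most $C\nu^d$ in $L^2$. Each lag $k\ge d$ contributes at most $C\lambda^k$, because $\|\phi_n\phi_m\|_2\le C$. This proves (7).

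Now write

$$X_n=\mathsf E[X_n\mid\mathcal F_N]+\sum_{d=0}^{n-N-1}D_{n,d},\qquad D_{n,d}=\mathsf E[X_n\mid\mathcal F_{n-d}]-\mathsf E[X_n\mid\mathcal F_{n-d-1}].$$

For fixed $d$, the variables $(D_{n,d}:n>N+d)$ are martingale differences, and (7) bounds their norms by $C(d+1)\nu^d$. By Doob's inequality they contribute at most $C(d+1)\nu^d\sigma$ to the maximum, which is summable in $d$. The terms $\mathsf E[X_n\mid\mathcal F_N]$ contribute at most $C\sum_n\gamma_n(n-N+1)\nu^{n-N}\le C\sigma$, by (7) and Cauchy–Schwarz. ∎

### 3.3 Descent over a window

Fix $M\ge1$ and put $\tau=1/(16MB)$. Let $N_0=0$, and let $N_{k+1}$ be the first integer for which

$$t_k:=\sum_{N_k<n\le N_{k+1}}\gamma_n\ge\tau .$$

These times are deterministic, and $t_k\le2\tau$ for large $k$. Define

$$\theta_k=r_{N_k},\qquad \Delta_k=\max_{N_k\le n\le N_{k+1}}|r_n-\theta_k|,\qquad R_k=1+\max_{n\le N_k}|r_n| .$$

**Lemma 3.3** *There are constants $c,C>0$ depending on $M$, and random variables $\varepsilon_k$ with $\sum\varepsilon_k^2<\infty$ a.s., with the following property. Almost surely, for all sufficiently large $k$ such that $\theta_k$ is $M$-regular,*

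$$s(\theta_{k+1})+c\big(|H(\theta_k)|^2+\Delta_k^2\big)\le s(\theta_k)+C\varepsilon_k^2R_k^2 .\tag{8}$$

*Proof.* We drop the index $k$ where possible, and let $m,n$ range over the window $(N,N']=(N_k,N_{k+1}]$. Put $\varepsilon_k=\varepsilon'+\varepsilon''+\varepsilon'''$, where

$$\begin{aligned}
\varepsilon'&=\frac1{1+|\theta|}\max_m\Big|\sum_{n\le m}\gamma_n\big(Q_n(G_\theta,F_\theta)-H(\theta)\big)\Big|,\\
\varepsilon''&=\Big|\sum_n\gamma_n\big(Q_n(\phi,\phi)-B\big)\Big|,\\
\varepsilon'''&=\sum_n\gamma_n\sum_{i=1}^{N}\lambda^{n-i}\phi_n\phi_i .
\end{aligned}$$

Each of these has $L^2$ norm at most $C(\sum_n\gamma_n^2)^{1/2}$. For the first two this is Lemma 3.2, since $\theta$ is $\mathcal F_N$-measurable. For the third, $\|\varepsilon'''\|_2\le C\sum_n\gamma_n\lambda^{n-N}$, and Cauchy–Schwarz applies. The windows are disjoint, so A1 gives $\mathsf E\sum_k\varepsilon_k^2<\infty$.

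The rest of the proof is pathwise. Take $k$ so large that $t\le2\tau$ and $M\varepsilon''\le\frac18$, and suppose that $\theta$ is $M$-regular. Write $H=H(\theta)$.

**Step 1: Freezing the parameter.** For $1\le i,j\le N'$, the bound (5) gives

$$|a_ib_j-G_\theta(Y_i)F_\theta(Y_j)|\le M\phi_i\phi_j\big(\Delta+2R\,\mathbb I\{\min(i,j)\le N\}\big).$$

Insert this in (1) and sum over $n\le m$. Since $MBt\le\frac18$, we obtain

$$\Big|r_m-\theta-H\sum_{n\le m}\gamma_n\Big|\le R\varepsilon'+M\Delta(Bt+\varepsilon'')+4MR\varepsilon'''\le\tfrac14\Delta+\eta,$$

where $\eta=4M\varepsilon_kR$. Maximizing over $m$ gives $\Delta\le t|H|+\frac14\Delta+\eta$. Hence, with $w=\theta_{k+1}-\theta$,

$$\Delta\le\tfrac43\big(t|H|+\eta\big),\qquad |w-tH|\le\tfrac13\big(t|H|+4\eta\big).\tag{9}$$

**Step 2: Descent.** Integrate $\nabla s=-2H$ along the segment from $\theta$ to $\theta+w$, using (6) and $MB\le1/t$. This gives

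$$s(\theta+w)-s(\theta)\le-2H\cdot w+\frac{|w|^2}{t}=-t|H|^2+\frac{|w-tH|^2}{t}\le-\frac79\,t|H|^2+\frac{4\eta^2}{t},$$

where the last step uses (9). Finally, $\tau\le t\le2\tau$, and (9) gives $\Delta^2\le C(|H|^2+\eta^2)$. So (8) holds for a sufficiently small $c$. ∎

### 3.4 Stability and convergence

We now prove Theorem 2.1 (ii). Consider a sample path on which $\sum\varepsilon_k^2<\infty$ and (8) holds for all $k\ge k_0$. Since $R_k$ is non-decreasing, summation gives

$$s(\theta_{k+1})+c\sum_{j=k_0}^k\big(|H(\theta_j)|^2+\Delta_j^2\big)\le s(\theta_{k_0})+CR_k^2\sum_{j\ge k_0}\varepsilon_j^2,\qquad k\ge k_0 .\tag{10}$$

**Stability.** Assume A4 and A5, and take $M=L^2+KL$. Then (10) is available on almost every path. In window $k$ we have $|r_n|\le|\theta_{k+1}|+2\Delta_k$, so Lemma 3.1 and (10) give

$$(1+|r_n|)^2\le C\big(1+s(\theta_{k_0})\big)+CR_k^2\sum_{j\ge k_0}\varepsilon_j^2 .$$

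The constant $C$ does not depend on $k_0$. We may therefore increase $k_0$ until the coefficient of $R_k^2$ is at most $\frac12$. Writing $A=C(1+s(\theta_{k_0}))$, we get

$$R_{k+1}^2\le\max\big(R_k^2,\ A+\tfrac12R_k^2\big).$$

By induction, $R_k^2\le\max(R_{k_0}^2,2A)$ for all $k\ge k_0$.

**Convergence.** Assume only A1–A3. Apply Lemma 3.3 for every integer $M\ge1$, discarding countably many null sets. On a bounded path, every iterate is $M$-regular for some such $M$, and the right side of (10) is bounded in $k$. Since $s\ge0$, it follows that $H(\theta_k)\to0$ and $\Delta_k\to0$. By (6), $H(r_n)\to0$.

Thus every limit point of the bounded sequence $\{r_n\}$ lies in $E^*_\lambda$, and so $d(r_n,E^*_\lambda)\to0$. ∎

### 3.5 The central limit theorem

We use the classical limit theorems for a $V$-uniformly ergodic chain [10, Theorem 17.0.1]. If $\psi^2/V$ is bounded then, from every initial state, $n^{-1}\sum_{i=1}^n\psi(Y_i)\to\pi(\psi)$ a.s., and

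$$n^{-1/2}\sum_{i=1}^n\big(\psi(Y_i)-\pi(\psi)\big)\Rightarrow N\Big(0,\sum_{k\in\mathbb Z}\mathrm{Cov}_\pi\big(\psi(Y_0),\psi(Y_k)\big)\Big).$$

The variance may be zero.

Under the hypotheses of Theorem 2.1 (iii), part (ii) gives $r_n\to r^*:=r^*_\lambda$ a.s. Write

$$n\bar f_n=\sum_{i=1}^nF_{r^*}(Y_i)-W_n,\qquad W_n=\sum_{i=1}^n\big(g(Y_i;r_{i-1})-g(Y_i;r^*)\big).$$

Since $|W_n|\le L\sum_{i\le n}\phi_i|r_{i-1}-r^*|$, the law of large numbers gives $\bar f_n\to\bar f$ a.s. It remains to show that $n^{-1/2}W_n\to0$ in probability.

Put $h_r=\sum_{m\ge0}P^m\big(g(\,\cdot\,;r)-g(\,\cdot\,;r^*)\big)$. By (3) and A3,

$$h_r-Ph_r=g(\,\cdot\,;r)-g(\,\cdot\,;r^*),\qquad h_{r^*}=0,\qquad |h_r-h_{r'}|+|Ph_r-Ph_{r'}|\le C\phi\,|r-r'| .$$

Therefore

$$W_n=\sum_{i=1}^n\big[h_{r_{i-1}}(Y_i)-Ph_{r_{i-1}}(Y_{i-1})\big]+\big[Ph_{r_0}(Y_0)-Ph_{r_n}(Y_n)\big]+\sum_{i=1}^n\big[Ph_{r_i}-Ph_{r_{i-1}}\big](Y_i).$$

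We show that each of the three terms is $o(n^{1/2})$ in probability. Let $R=1+\sup_n|r_n|$, which is finite a.s.

In the first term, multiply the $i$th summand by $\mathbb I\{|r_{i-1}-r^*|\le1\}$. Almost surely this changes only finitely many summands. The result is a martingale with variance at most

$$C\sum_{i\le n}\mathsf E\big[\phi_{i-1}^2\min(1,|r_{i-1}-r^*|^2)\big].$$

This is $o(n)$, by Cauchy–Schwarz and bounded convergence.

The second term is at most $CR(\phi_0+\phi_n)$ in absolute value, so it is bounded in probability.

By (1), the third term is at most $CR\sum_{i\le n}\gamma_i\phi_iQ_i(\phi,\phi)$ in absolute value. This sum has mean at most $C\sum_{i\le n}\gamma_i$. That is $o(n^{1/2})$, because for every fixed $m$,

$$\sum_{i\le n}\gamma_i\le\sum_{i\le m}\gamma_i+n^{1/2}\Big(\sum_{i>m}\gamma_i^2\Big)^{1/2}.$$

The proof of Theorem 2.1 is complete. ∎

### 3.6 Linear parameterizations

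We prove Theorem 2.2. For $\lambda\in[0,1]$,

$$s_\lambda(r)=s_\lambda(0)-2r^Tc_\lambda+r^T\Gamma_\lambda r,\qquad c_\lambda=\sum_{k\in\mathbb Z}\lambda^{|k|}\mathrm{Cov}_\pi\big(G(Y_0),f(Y_k)\big).$$

By (3), the covariances at lag $k$ are $O(\rho^{|k|})$. Hence $s_\lambda$ is finite, and $c_\lambda$ and $\Gamma_\lambda$ are Lipschitz in $\lambda\in[0,1]$.

For $\lambda<1$ the matrix $\Gamma_\lambda$ is positive semidefinite by (4). If $w^T\Gamma_\lambda w=0$, then (4) shows that $U_n=\sum_{k\ge0}\lambda^kw^TG(Y_{n+k})$ vanishes a.s. in the stationary chain. Then $w^TG(Y_0)=U_0-\lambda U_1=0$ a.s. So $w^T\Gamma_1w=0$, and $w=0$.

Thus $\Gamma_\lambda$ is positive definite on all of $[0,1]$. By compactness, $r^*_\lambda=\Gamma_\lambda^{-1}c_\lambda$ is Lipschitz in $\lambda$. Part (i) follows, since

$$s_1(r)-s_1(r_1^*)=(r-r^*_1)^T\Gamma_1(r-r_1^*).$$

For (ii), A3 and A5 are immediate. Also $S_\lambda(r)=2\Gamma_\lambda r$, which gives A4, and $E^*_\lambda=\{r^*_\lambda\}$. Theorem 2.1 applies. ∎

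## 4 Two examples

This section proves Proposition 2.3. The bound (2) becomes stronger as $\alpha$ increases, so it suffices to treat $\alpha=1-1/q$ for integers $q\ge2$.

In both examples $V\equiv1$, $f=0$ and $\gamma_n=1/n$, and $\xi_1,\xi_2,\dots$ are independent uniform signs. The function $g$ is the current sign times a function of the remaining variables. Hence $Pg=0$, so $g=g-Pg$ is a shadow function in the sense of [5]. All covariances at non-zero lags vanish, so $s_\lambda=s$ does not depend on $\lambda$.

### 4.1 A gradient that is not globally Lipschitz

Take $Y_n=\xi_n$ and $g(\xi;r)=\xi\psi(r)$, where

$$\psi(r)=r+(1+r^2)^{-\alpha/2}\sin r .$$

As $|r|\to\infty$, we have $\psi'(r)\to1$ and $\psi''(r)=-|r|^{-\alpha}\sin r+O(|r|^{-1-\alpha})$. So A3 and (2) hold.

Since $s=\psi^2$, we find $S_\lambda(r)=2r$, and A4 holds. However, $s''=2(\psi')^2+2\psi\psi''$ is unbounded. This proves (i).

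### 4.2 An unstable algorithm

The idea is to let the parameter record the last state of the chain. The next update can then be biased, although its stationary mean points toward the origin.

Let $(Z_n)$ be the chain on $\{0,1,2\}$ that jumps to each of the two other states with probability $\frac12$, independently of the signs. Then $Y_n=(\xi_n,Z_n)$ is irreducible and aperiodic, and $\pi$ is uniform on six states.

Write each integer $m\ge3$ as $m=3n+y$ with $y\in\{0,1,2\}$. Define

$$\beta_m(z)=-1-n\Big[\Big(\frac{3n+3+z}{m}\Big)^q-1\Big]\quad(z\ne y),\qquad \beta_m(y)=-\sum_{z\neq y}\beta_m(z).\tag{11}$$

The ratio in (11) lies between $1$ and $1+5/(3n)$, so these numbers are bounded uniformly in $m$.

Choose a smooth function $\kappa$ supported in $(-\frac12,\frac12)$, with $\kappa(0)=0$ and $\kappa'(0)=1$. For a small $\omega>0$ put $w_m=\omega m^{q-1}$, and set

$$g\big((\xi,z);r\big)=\xi\big(r+\chi_z(r)\big),\qquad \chi_z(r)=\sum_{m\ge3}\beta_m(z)\,w_m\,\kappa\Big(\frac{r-m^q}{w_m}\Big).$$

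**The assumptions hold.** For small $\omega$ the summands have disjoint supports, all contained in $[2,\infty)$. On the $m$th support, $w_m$ is comparable to $\omega r^\alpha$. Hence, for $r\ge2$ and with $C$ independent of $\omega$,

$$|\chi_z|\le C\omega r^\alpha,\qquad|\chi_z'|\le C,\qquad|\chi''_z|\le C\omega^{-1}r^{-\alpha}.$$

This gives A3 and (2).

Since $\sum_z\chi_z=0$, we have $s(r)=r^2+\frac13\sum_z\chi_z(r)^2$. It follows that $s''$ is bounded, that $s'(r)=2r$ for $r\le2$, and that $|s'(r)-2r|\le C\omega r^\alpha$ for $r\ge2$. So $t^{-1}s'(tr)\to2r$ locally uniformly, which gives A4. For small $\omega$, the only zero of $s'$ is the origin.

**The algorithm diverges.** Take $\lambda=0$, $Z_0=0$ and $r_0=3^q$. We claim that

$$r_n=(3n+3+Z_n)^q\qquad\text{for all }n\ge0 .$$

This is true for $n=0$. Suppose that $r_{n-1}=m^q$ with $m=3n+Z_{n-1}$. Since $\chi_z(m^q)=0$ and $\chi_z'(m^q)=\beta_m(z)$,

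$$a_n=\xi_n\big(1+\beta_m(Z_n)\big),\qquad b_n=-\xi_nm^q .$$

Because $Z_n\ne Z_{n-1}$, the first formula in (11) applies, and

$$r_n=r_{n-1}+\frac{a_nb_n}{n}=m^q\Big(1-\frac{1+\beta_m(Z_n)}n\Big)=(3n+3+Z_n)^q .$$

This proves the claim, and so $r_n\to\infty$.

Finally, $|n\bar f_n-(n-1)\bar f_{n-1}|=|b_n|\ge3n$. Thus $\bar f_n$ cannot converge to $\bar f=0$ in probability, and in particular the central limit theorem fails. This proves (ii). ∎

## 5 Conclusions and Future Research

Under A1–A3, the adaptive algorithm approaches the stationary set on almost every bounded path. Assumption A4 makes the objective grow quadratically, but this alone does not keep the path bounded. Adding A5 makes the update globally Lipschitz, and all of the conclusions of [5, Theorem 3.1] then follow from the inequality (8) and a standard martingale decomposition.

Two questions are left open:

* The exponent in A5 cannot be lowered. Can stability be retained if A5 is relaxed by a logarithmic factor?
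* The unstable example uses the memory of the chain. Which conditions weaker than A5 suffice when the samples are independent?
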